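# Beyond Convergence Rates: Finite Termination of Alternating Linear Minimizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating linear minimizations (`ALM`) approach the intersection of two compact convex sets $P,Q\subseteq\mathbb R^d$ using only linear minimization oracles. We ask whether the iterates ever enter it. Throughout, the sets overlap, meaning that $P-Q$ contains a ball of radius $\rho>0$ about the origin.

If both sets are smooth convex bodies, `ALM` produces an exact point of $P\cap Q$ in finitely many iterations, for all step-sizes that decrease to zero and are not summable. For $q$-uniformly convex sets and step-sizes $\ell/(t+\ell)$, termination is guaranteed if and only if $\ell\le q/(q-1)$. In particular, the rule $2/(t+2)$ always terminates on overlapping strongly convex sets. Every $\ell>2$ fails, from a suitable start, for a Euclidean ball and some strongly convex body in $\mathbb R^4$.

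For $\ell\ge1$ and sets with inner and outer tangent balls of radii $r$ and $R$, termination takes $\mathcal O(R^2/(r\rho))$ iterations in any dimension, up to a logarithmic factor that depends on the first iterates.

## 1 Introduction

We study the problem

$$\text{Find}\quad x\in P\cap Q$$

for compact convex sets $P,Q\subseteq\mathbb R^d$ that are accessed through linear minimization oracles (`LMO`). Braun et al. (2022) proposed `ALM` for this task. It replaces each projection in von Neumann's method by one Frank-Wolfe step. For intersecting sets, its iterates $x_t\in P$ and $y_t\in Q$ satisfy $\|x_t-y_t\|^2=\mathcal O(1/t)$.

Curvature of the feasible region speeds up the Frank-Wolfe algorithm (Garber and Hazan, 2015; Kerdreux et al., 2021; Wirth et al., 2023). Building on this, Kim (2023) studied `ALM` with open-loop step-sizes of the form $\ell/(t+\ell)$, $\ell\ge2$. For disjoint strongly convex sets, the rates given there improve as $\ell$ grows. For intersecting sets they stop at $\mathcal O(1/t^2)$, and the experiments on two overlapping balls show this rate for every tested $\ell$. Other `LMO` methods converge linearly on polytopes (Iommazzo et al., 2025), and for strongly convex objectives on sets that are both smooth and strongly convex (Pokutta, 2026). Smoothness of a set alone does not improve the worst-case order $1/t$ (Pokutta, 2026).

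These results bound an objective value. The feasibility problem, however, is solved as soon as $x_t\in Q$ or $y_t\in P$, which can happen while $x_t\ne y_t$. We therefore ask: *does open-loop `ALM` solve the problem exactly, and does a larger $\ell$ help?*

Three lines of work are closest to this question.

- For two polytopes, Braun et al. (2022) recover an exact point by solving linear programs over the stored oracle answers. Their argument needs the vertex sets to be finite.
- Díaz Millán et al. (2019) alternate inexact projections computed by inner Frank-Wolfe loops. They prove asymptotic convergence, and their experiments indicate that such projections can reach the intersection because they may land in the interior.
- Projection methods become finitely convergent under an interior point condition if their steps are lengthened by amounts that form a divergent series (De Pierro and Iusem, 1988; Bauschke et al., 2015; Kolobov et al., 2022).

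We are not aware of an earlier termination theorem for unmodified `ALM` on overlapping sets.

### 1.1 Contributions

The iterates of `ALM` are averages of boundary points, so they tend to move into the interior of their own sets. Once one of them is deeper than $\|x_t-y_t\|$, the other is feasible. For overlapping sets, we obtain the following results.

1. We prove that `ALM` terminates on any two smooth convex bodies, for all non-summable step-sizes that decrease to zero.
2. We determine the exact range of $\ell$ that guarantees termination on strictly convex and on $q$-uniformly convex sets, see Table 1. If the modulus of convexity is known, termination in this range can be detected without a membership oracle.
3. We give a dimension-free iteration bound for sets with inner and outer tangent balls. For $\ell=1$, its dependence on the overlap is tight up to a logarithm.

**Table 1:** Termination of `ALM` on overlapping compact convex sets with step-sizes $\eta_t=\ell/(t+t_0)$, $t_0\ge\ell>0$. The last column lists step-sizes for which some instance and start never terminate (Example 4.4 and Theorem 6.2).

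| Reference | Region $P$ | Region $Q$ | Always terminates | Can fail |
|---|---|---|---|---|
| Proposition 4.3 | $x_0\in\operatorname{int}P$ | any | $\ell<1$, $t_0>\ell$ | $\ell=1$, $t_0=2$ |
| Theorem 5.5 | strictly convex | strictly convex | $\ell\le1$ | every $\ell>1$ |
| Theorem 5.5 | $q$-unif. convex | $q$-unif. convex | $\ell\le\frac q{q-1}$ | every $\ell>\frac q{q-1}$ |
| Theorem 5.5 | smooth, $q$-unif. convex | any | $\ell\le\frac q{q-1}$ | every $\ell>\frac q{q-1}$ |
| Theorem 5.1 | smooth | smooth | every $\ell$ | never |

### 1.2 Outline

Section 2 fixes notation, and Section 3 recalls why alternating projections need not terminate. Section 4 states `ALM` and its basic estimates. Section 5 proves the termination theorems, ordered by the geometry of the sets. Section 6 shows that the thresholds are sharp.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed ball. A *convex body* is a compact convex set with nonempty interior. The support function of a compact convex set $K$ is $h_K(m)=\max_{x\in K}\langle m,x\rangle$. The letters $c,C$ denote positive constants that do not depend on the iteration and may change between occurrences. We write $a_t\asymp b_t$ if $cb_t\le a_t\le Cb_t$.

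**Definition 2.1 (Overlap)** *Let $\rho=\min_{\|m\|=1}h_{P-Q}(m)$. The sets $P$ and $Q$ overlap if $\rho>0$.*

The sets overlap whenever one meets the interior of the other. Let $D$ be the larger of their diameters. For overlapping sets, $\rho\le D$ and $\|x-y\|\le2D$ on $P\times Q$.

**Definition 2.2 (Depth)** *The depth of $x\in K$ is*

$$\operatorname{dep}_K(x)=\max\{r\ge0\mid B(x,r)\subseteq K\}=\min_{\|m\|=1}\big(h_K(m)-\langle m,x\rangle\big).$$

The second formula shows that depth is concave on $K$.

**Definition 2.3 (Modulus of convexity)** *Let $\delta:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$. A convex body $K$ has modulus $\delta$ if $\operatorname{dep}_K(\frac{x+y}2)\ge\delta(\|x-y\|)$ for all $x,y\in K$. It is $q$-uniformly convex, $q\ge2$, if it has a modulus $\delta(s)=\alpha s^q$ with $\alpha>0$. For $q=2$ it is called strongly convex.*

By compactness, every strictly convex body has a modulus. By concavity of depth, this notion of uniform convexity agrees with that of Kim (2023) up to the value of $\alpha$.

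**Definition 2.4 (Smooth and round sets)** *A convex body $K$ is smooth if each boundary point $u$ has exactly one outer unit normal $n$. It is $(r,R)$-round, $0<r\le R$, if moreover $B(u-rn,r)\subseteq K\subseteq B(u-Rn,R)$ for all such $u$ and $n$.*

On a smooth body, $n$ is a uniformly continuous function of $u$. Every ellipsoid is round.

**Definition 2.5 (Step-sizes)** *Step-sizes $\eta_t\in(0,1]$ are admissible if they are nonincreasing, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. They are harmonic with parameter $\ell$ if $\eta_t=\ell/(t+t_0)$ for real numbers $t_0\ge\ell>0$.*

The rule $\ell/(\nu t+\ell)$ of Kim (2023) is harmonic with parameter $\ell/\nu$. For harmonic step-sizes and $t\ge1$ we set

$$\pi_t=\prod_{s=1}^{t-1}(1-\eta_s)\asymp t^{-\ell}.$$

## 3 von Neumann's alternating projections

Alternating projections generate $x_{t+1}=\Pi_P(y_t)$ and $y_{t+1}=\Pi_Q(x_{t+1})$. It is well known that these iterates can stay infeasible forever, even for two discs.

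**Example 3.1 (Two discs)** Let $P=B((0,1-\rho/2),1)\subseteq\mathbb R^2$ and $Q=-P$, with $\rho>0$ small. The overlap equals $\rho$. At a point $w\in\partial P\cap\partial Q$, the two outer normals form an obtuse angle. So if $y\in\partial Q\setminus P$ is close to $w$, the segment from $y$ to the center of $P$ meets $Q$ only in $y$. Hence $\Pi_P(y)\in\partial P\setminus Q$, and this point is no farther from $w$ than $y$ is. By symmetry, no later iterate is feasible.

## 4 Alternating linear minimizations

**Algorithm 1:** Alternating linear minimizations (`ALM`)

> **Input:** $x_0\in P$, $y_0\in Q$, step-sizes $\eta_t\in(0,1]$.
>
> **for** $t=0,1,\dots$ **do**
> 1. $u_t\in\arg\min_{u\in P}\langle x_t-y_t,u\rangle$
> 2. $x_{t+1}\leftarrow x_t+\eta_t(u_t-x_t)$
> 3. $v_t\in\arg\min_{v\in Q}\langle y_t-x_{t+1},v\rangle$
> 4. $y_{t+1}\leftarrow y_t+\eta_t(v_t-y_t)$

Ties are broken arbitrarily. Let

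$$\tau=\inf\{t\mid x_t\in Q\text{ or }y_t\in P\}.$$

We say that `ALM` *terminates* if $\tau<\infty$. In Sections 4 and 5, $P$ and $Q$ always overlap.

Primed quantities refer to the step in $Q$. The residuals and depths are

$$z_t=x_t-y_t,\qquad z_t'=x_{t+1}-y_t,\qquad e_t=\operatorname{dep}_P(x_t),\qquad e_t'=\operatorname{dep}_Q(y_t),$$

and $E_t=e_t+e_t'$. Concavity gives $e_{t+1}\ge(1-\eta_t)e_t$ and $e'_{t+1}\ge(1-\eta_t)e'_t$. By the definition of depth,

$$\max\{e_t,e_t'\}\le\|z_t\|\quad\text{if }t<\tau,\qquad\max\{e_{t+1},e_t'\}\le\|z_t'\|\quad\text{if }t+1<\tau.\tag{1}$$

### 4.1 The normalized dual gaps

For $t<\tau$ both residuals are nonzero. The vectors $n_t=-z_t/\|z_t\|$ and $n_t'=z_t'/\|z_t'\|$ are outer normals of $P$ at $u_t$ and of $Q$ at $v_t$. Define

$$\sigma_t=\|u_t-x_t\|,\quad\sigma_t'=\|v_t-y_t\|,\quad g_t=\langle n_t,u_t-x_t\rangle,\quad g_t'=\langle n_t',v_t-y_t\rangle.$$

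Then $0\le g_t\le\sigma_t\le D$, and likewise for the primed quantities. The number $\theta_t=\|n_t+n_t'\|$ measures how far the residual turns between the two oracle calls.

**Lemma 4.1** *For $t<\tau$, it holds that*

$$\|z_t\|-\eta_tg_t=(1-\theta_t^2/2)\|z_t'\|,\qquad\|z_t'\|-\eta_tg_t'\le\|z_{t+1}\|,\tag{2}$$

$$\|z_{t+1}\|\le\|z_t\|-\eta_t(g_t+g_t')+\frac{\eta_t^2\sigma_t^2}{2\|z_t\|}+\frac{\eta_t^2\sigma_t'^2}{2\|z_t'\|},\tag{3}$$

$$\rho+\|z_t\|\le g_t+\max_{v\in Q}\langle-n_t,v-y_t\rangle\le g_t+g_t'+D\theta_t,\qquad\theta_t\le\frac{2\eta_t\sigma_t}{\|z_t\|}.\tag{4}$$

**Proof** We have $z_t'=z_t+\eta_t(u_t-x_t)$ and $z_{t+1}=z_t'-\eta_t(v_t-y_t)$. Taking inner products with $-n_t$ and $n_t'$, respectively, gives (2). Expanding the squared norms and using $\sqrt{a^2+b}\le a+b/(2a)$ gives (3).

The first chain in (4) follows from $\rho\le\max_{v\in Q}\langle n_t,u_t-v\rangle$ and the optimality of $v_t$. The bound on $\theta_t$ is the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. ■

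### 4.2 Termination for $\ell<1$

The next lemma adapts the argument of Chen et al. (2010) for herding to alternating steps.

**Lemma 4.2** *Suppose that $\tau=\infty$. For admissible step-sizes, $z_t\to0$, and hence $z_t'\to0$ and $E_t\to0$. For harmonic step-sizes, $\|z_t\|=\mathcal O(\eta_t)$.*

**Proof** Let $M=8D^2/\rho\ge8D$. If $\|z_t\|\ge M\eta_t$, then $\|z_t'\|\ge M\eta_t/2$, and (3) and (4) give

$$\|z_{t+1}\|\le\|z_t\|-\eta_t\Big(\rho-\frac{7D^2}{2M}\Big)\le\|z_t\|-\frac{\rho\eta_t}2.$$

Otherwise $\|z_{t+1}\|\le2M\eta_t$. Since $\sum_t\eta_t=\infty$, the second case occurs infinitely often. Once it occurs at time $s$, we have $\|z_t\|\le2M\eta_s$ for all $t>s$. Thus $z_t\to0$.

For harmonic step-sizes, $2M(\eta_{t-1}-\eta_t)\le\rho\eta_t/2$ for large $t$. The bound $\|z_t\|\le2M\eta_{t-1}$ then propagates by induction. ■

**Proposition 4.3** *Let $P$ and $Q$ overlap, let $x_0\in\operatorname{int}P$, and let $\eta_t=\ell/(t+t_0)$ with $0<\ell<1$ and $t_0>\ell$. Then `ALM` terminates.*

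**Proof** Otherwise $\|z_t\|\ge e_t\ge(1-\eta_0)e_0\pi_t\ge ct^{-\ell}$, which contradicts Lemma 4.2. ■

**Example 4.4 (Two tetrahedra)** Let $\eta_t=1/(t+2)$ and

$$P=\operatorname{conv}\{0,(\pm1,2,-1),(0,1,9)\},\qquad Q=\operatorname{conv}\{(\pm1,0,0),(0,\tfrac18,1),(0,-5,-1)\}.$$

The sets overlap because $(0,\frac1{18},\frac12)\in P\cap\operatorname{int}Q$. Start from the interior points $x_0=(0,1,0)$ and $y_0=(\frac12,-1,0)$. By induction, the unique oracle answers are $u_t=0$ and $v_t=((-1)^{t+1},0,0)$, and

$$(t+1)x_t=(0,1,0),\qquad(t+1)y_t=((-1)^t/2,-1,0).$$

In the plane where the third coordinate vanishes, the second coordinate is nonnegative on $P$ and nonpositive on $Q$. Hence $\tau=\infty$.

## 5 Finite termination of ALM with open-loop step-sizes

For $\ell\ge1$, the depth of the starting point decays too quickly, so new depth must come from the geometry. We treat smooth sets in Section 5.1 and sets with a modulus of convexity in Section 5.2. Section 5.3 bounds $\tau$ for round sets.

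### 5.1 $P$ and $Q$ are smooth

On smooth sets, an iteration that creates little depth must enlarge the residual by a constant factor. This cannot happen many times in a row.

**Theorem 5.1** *Let $P$ and $Q$ be overlapping smooth convex bodies. Then `ALM` with admissible step-sizes terminates from every start.*

**Proof** Suppose that $\tau=\infty$. Let $\bar\theta=\rho/(2D)$, and fix $0<\epsilon\le\rho/(8D)$ so small that

$$\chi:=\frac{(1-\epsilon)^2}{(1+2\epsilon)(1+2\epsilon-\bar\theta^2/2)}>1.$$

By smoothness and compactness, there is $c_0>0$ with the following property. If $K\in\{P,Q\}$ has outer unit normal $n$ at $u$, and $m$ is a unit vector with $\|m-n\|\ge\epsilon$, then $h_K(m)-\langle m,u\rangle\ge c_0$.

We consider only $t$ so large that $2\eta_t\le\epsilon$ and $\|z_t'\|+\|z_{t+1}\|\le\rho/8$. Call $t$ *deep* if

$$E_{t+1}\ge(1-\eta_t)E_t+c_0\eta_t.$$

Suppose that $t$ is not deep. Let $m$ attain the minimum in the definition of $e_{t+1}$, so that

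$$e_{t+1}=(1-\eta_t)\big(h_P(m)-\langle m,x_t\rangle\big)+\eta_t\big(h_P(m)-\langle m,u_t\rangle\big).$$

The first bracket is at least $e_t$, so the second is less than $c_0$. Thus $\|m-n_t\|<\epsilon$. The first bracket is also at most $2e_{t+1}$. By (1), and by the same argument in $Q$,

$$g_t\le\langle m,u_t-x_t\rangle+\epsilon\sigma_t\le2\|z_t'\|+\epsilon\sigma_t,\qquad g_t'\le2\|z_{t+1}\|+\epsilon\sigma_t'.$$

In particular $g_t+g_t'\le\rho/2$, and (4) gives $\theta_t\ge\bar\theta$. We insert these bounds into (2), using $\eta_t\sigma_t\le\|z_t\|+\|z_t'\|$ and $\eta_t\sigma_t'\le\|z_t'\|+\|z_{t+1}\|$:

$$(1-\epsilon)\|z_t\|\le(1+2\epsilon-\bar\theta^2/2)\|z_t'\|,\qquad(1-\epsilon)\|z_t'\|\le(1+2\epsilon)\|z_{t+1}\|.$$

Together with the bound on $\theta_t$ in (4), this shows that

$$\|z_{t+1}\|\ge\chi\|z_t\|\quad\text{and}\quad\|z_t\|\le2D\eta_t/\bar\theta\qquad\text{whenever }t\text{ is not deep.}$$

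Since $z_t\to0$, infinitely many iterations are deep. If $s$ is deep, then $\|z_{s+1}\|\ge c_0\eta_s/2$ by (1). If none of $s+1,\dots,s+k$ is deep, it follows that

$$\chi^{k-1}c_0\eta_s/2\le\|z_{s+k}\|\le2D\eta_s/\bar\theta.$$

So there are $N$ and $S$ such that any $N$ consecutive iterations from $S$ on contain a deep one. As the step-sizes are nonincreasing, we obtain for $T=S+jN$

$$E_T-E_S\ge c_0\sum_{\substack{S\le t<T\\t\text{ deep}}}\eta_t-\sum_{t=S}^{T-1}\eta_tE_t\ge\sum_{t=S}^{T-1}\Big(\frac{c_0}N-E_t\Big)\eta_t-c_0.$$

Because $E_t\to0$, the right-hand side tends to infinity with $j$. This is a contradiction. ■

### 5.2 $P$ is strictly or uniformly convex

We cover two settings at once. In the second, $Q$ may be a polytope or have empty interior.

**Assumption 5.2** *The sets overlap, $P$ has modulus $\delta$, and either (a) $Q$ has modulus $\delta$, or (b) $P$ is smooth.*

**Lemma 5.3** *Let $K$ have modulus $\delta$, let $x,u\in K$, let $0\le e\le\operatorname{dep}_K(x)$, and let $\eta\in[0,\frac12]$. Then*

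$$\operatorname{dep}_K(x+\eta(u-x))\ge(1-\eta)e+2\eta\,\delta\big((\|u-x\|-e)_+\big).$$

**Proof** Let $m$ be a unit vector and $\tilde x=x+em\in K$. By concavity, the point

$$x+\eta(u-x)+(1-\eta)em=(1-2\eta)\tilde x+2\eta\,\frac{\tilde x+u}2$$

has depth at least $2\eta\,\delta(\|u-\tilde x\|)$. Hence $h_K(m)-\langle m,x+\eta(u-x)\rangle$ is at least the claimed bound. ■

**Lemma 5.4** *Let Assumption 5.2 hold, let the step-sizes be harmonic, and suppose that $\tau=\infty$. Put $w_t=\|z_t\|/\eta_t$. There are $\epsilon>0$ and $N\in\mathbb N$ such that any $N$ consecutive, sufficiently late iterations contain a $t$ with*

$$E_{t+1}\ge(1-\eta_t)E_t+2\eta_t\,\delta(\epsilon w_t).$$

**Proof** By Lemma 4.2, $w_t\le W$ for some $W$. By (1), $\max\{e_t,e_t'\}\le\eta_tw_t\le\epsilon w_t$ for large $t$. In view of Lemma 5.3, it suffices to find $t$ with $\sigma_t\ge2\epsilon w_t$. In case (a), $\sigma_t'\ge2\epsilon w_t$ also suffices.

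(a) If both inequalities fail, then (4) gives $\rho\le4\epsilon(W+D)$. This is false for small $\epsilon$, so $N=1$ works.

(b) Let $\epsilon\le\rho/(16D)$, and call $t$ *short* if $\sigma_t<2\epsilon w_t$. For short $t$, (4) gives $\theta_t\le4\epsilon$ and

$$\langle-n_t,z_{t+1}\rangle\le\|z_t\|-\eta_t(g_t+g_t'-D\theta_t)\le\|z_t\|-\eta_t(\rho-2D\theta_t)\le\|z_t\|-\frac{\rho\eta_t}2.$$

If $t+1$ is short as well, then $\|u_{t+1}-u_t\|\le\sigma_t+\sigma_{t+1}\le4\epsilon W$. For small $\epsilon$, uniform continuity of the normal of $P$ yields $\|n_{t+1}-n_t\|\le\rho/(4W)$. Since $\|z_{t+1}\|\le W\eta_t$, we get

$$\|z_{t+1}\|=\langle-n_{t+1},z_{t+1}\rangle\le\|z_t\|-\rho\eta_t/4.$$

So if $t,\dots,t+k$ are all short, then $k\rho\eta_{t+k}/4\le W\eta_t$. This is false for $k=\lceil8W/\rho\rceil$ and large $t$. ■

Lemma 5.4 creates a feedback. Depth keeps the residual large by (1), and a large residual creates more depth. The parameter $\ell$ decides whether this feedback must outrun the decay $\pi_t$.

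**Theorem 5.5** *Let Assumption 5.2 hold, and let the step-sizes be harmonic with parameter $\ell$. The following hold for every start.*

1. *If $\ell\le1$, then `ALM` terminates.*
2. *If $\delta(s)=\alpha s^q$ and $\ell\le q^*:=q/(q-1)$, then `ALM` terminates.*
3. *If $\delta(s)=\alpha s^q$ and $\ell$ is arbitrary, then `ALM` terminates or $\min_{T\le t<2T}\|x_t-y_t\|=\mathcal O(T^{-q^*})$.*

**Proof** Suppose that $\tau=\infty$. The sequence $A_t=E_t/\pi_t$ is nondecreasing. Together with (1), this gives

$$\zeta_T:=\min_{T\le t<2T}\|z_t\|\ge cE_T.$$

For large $T$, Lemma 5.4 applies to at least $\lfloor T/N\rfloor$ iterations in $[T,2T)$. Hence

$$A_{2T}\ge A_T+cT^\ell\,\delta(cT\zeta_T).\tag{5}$$

Since $\zeta_T>0$, the sequence $A_t$ is eventually bounded below by a positive constant.

If $\ell\le1$, then $T\zeta_T\ge cT^{1-\ell}\ge c$, and (5) gives $E_{2T}\ge c$. This contradicts $E_t\to0$ and proves the first claim.

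Now let $\delta(s)=\alpha s^q$. By (5), there is $c_1>0$ such that for all large $T$,

$$E_{2T}\ge c(T\zeta_T)^q\ge c_1T^qE_T^q.\tag{6}$$

Suppose that $c_1T^qE_T^{q-1}\ge1$ for one such $T$. Then $E_{2T}\ge E_T$, so the same inequality holds at $2T$. By induction $E_{2^kT}\ge E_T>0$ for all $k$, which is impossible. Therefore $E_T=\mathcal O(T^{-q^*})$. Inserting this into (6) gives $\zeta_T=\mathcal O(T^{-1-q^*/q})=\mathcal O(T^{-q^*})$, which is the third claim.

Finally, let $\ell\le q^*$. Then $A_T=\mathcal O(T^{\ell-q^*})$ is bounded. On the other hand, (5) gives

$$A_{2T}\ge A_T+cT^{q-\ell(q-1)}A_T^q\ge A_T+c,$$

so $A_T$ is unbounded. This contradiction proves the second claim. ■

For overlapping strongly convex sets, the third claim says that a run that never terminates has $\min_{t\le T}\|x_t-y_t\|^2=\mathcal O(1/T^4)$. A run whose primal gap is of exact order $1/t^2$ therefore contains an exact solution.

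**Remark 5.6 (A stopping test)** Suppose that $\delta$ is known. Start with $\hat e_t=0$ at the first $t$ with $\eta_t\le\frac12$, and update

$$\hat e_{t+1}=(1-\eta_t)\hat e_t+2\eta_t\,\delta\big((\sigma_t-\hat e_t)_+\big).$$

Define $\hat e_t'$ in the same way in case (a), and let $\hat e_t'=0$ in case (b). By Lemma 5.3, these numbers are lower bounds on the depths. So $\|z_t\|\le\hat e_t$ or $z_t'=0$ certifies $y_t\in P$, and $\|z_t\|\le\hat e_t'$ certifies $x_t\in Q$.

If none of these tests ever succeeds, the proofs of Lemma 4.2, Lemma 5.4 and Theorem 5.5 apply verbatim to $\hat e_t$ and $\hat e_t'$. Hence, in the first two cases of Theorem 5.5, a test succeeds after finitely many iterations. The tests cost $\mathcal O(d)$ operations and at most two evaluations of $\delta$ per iteration.

**Remark 5.7 (The role of alternation)** If Line 3 uses $x_t$ in place of $x_{t+1}$, we obtain the Frank-Wolfe algorithm on $P\times Q$. Suppose that it does not terminate in case (a). It satisfies $\|z_{t+1}\|\le\|z_t\|-\rho\eta_t+2D^2\eta_t^2/\|z_t\|$, so $z_t\to0$ as in Lemma 4.2. The turning term is absent from (4), so $\sigma_t+\sigma_t'\ge\rho$. Lemma 5.3 then gives $E_{t+1}\ge(1-\eta_t)E_t+2\eta_t\delta(\rho/4)$ for large $t$, contradicting $E_t\to0$. Thus this variant terminates in case (a) for all admissible step-sizes.

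### 5.3 $P$ and $Q$ are round

In this section $P$ and $Q$ are $(r,R)$-round, so $\rho\le D\le2R$. We use $\eta_t=\ell/(t+\ell)$ with $\ell\ge1$. The constants $c,C$ depend only on $\ell$.

**Lemma 5.8** *For $t<\tau$, it holds that*

$$\frac{\sigma_t^2}{2R}\le g_t\le e_t+\frac{\sigma_t^2}{2r},\qquad e_{t+1}\ge\sum_{s=1}^t\frac{\pi_{t+1}}{\pi_s}\,\frac{\eta_s\sigma_s^2}{2R},\tag{7}$$

*and the same holds for the primed quantities. Moreover,*

$$\rho+\|z_t\|\le g_t+g_t'+\theta_t\sigma_t'+\frac R2\theta_t^2.\tag{8}$$

**Proof** The lower bound on $g_t$ restates $x_t\in B(u_t-Rn_t,R)$. With $a=\|x_t-u_t+rn_t\|$, the inner ball gives

$$e_t\ge r-a\ge\frac{r^2-a^2}{2r}=g_t-\frac{\sigma_t^2}{2r}.$$

Let $\omega(x)$ be the minimum of $\langle n,u-x\rangle-\|u-x\|^2/(2R)$ over all $u\in\partial P$, where $n$ is the normal at $u$. Then $0\le\omega\le\operatorname{dep}_P$ on $P$, and $\omega+\|\cdot\|^2/(2R)$ is concave. Hence

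$$\omega(x_{s+1})\ge(1-\eta_s)\big(\omega(x_s)+\eta_s\sigma_s^2/(2R)\big).$$

Unrolling this recursion completes the proof of (7). For (8), enlarge $Q$ to $B(v_t-Rn_t',R)$ in the maximum in (4). ■

**Lemma 5.9** *For $t<\tau$, it holds that $\|z_{t+1}\|\le R\eta_t\big(12+4\sum_{s=1}^t\eta_s\big)$.*

**Proof** Let $k=\|z_t\|/(R\eta_t)$. If $k<8$, which includes $t=0$, then $\|z_{t+1}\|\le12R\eta_t$.

Let $k\ge8$. Then $\theta_t\le2\sigma_t/(kR)$, and (7) and (8) give $\|z_t\|\le(1+2/k+4/k^2)(g_t+g_t')$. Since $\|z_t'\|\ge(k-2)R\eta_t$, inequalities (3) and (7) yield

$$\|z_{t+1}\|\le\|z_t\|-\eta_t\Big(1-\frac1{k-2}\Big)(g_t+g_t')\le\|z_t\|-\eta_t\Big(1-\frac4k\Big)\|z_t\|=(1-\eta_t)\|z_t\|+4R\eta_t^2.$$

The claim follows by induction, because $(1-\eta_t)\eta_{t-1}\le\eta_t$ for $\ell\ge1$. ■

**Theorem 5.10** *Let $P$ and $Q$ be $(r,R)$-round with overlap $\rho>0$, let $\kappa=R^2/(r\rho)$, and let $\eta_t=\ell/(t+\ell)$ with $\ell\ge1$. If $x_1=y_1$, then $\tau\le1$. Otherwise*

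$$\tau\le C\kappa\log\Big(2+\frac{\kappa R}{\|x_1-y_1\|}\Big),$$

*where $C$ depends only on $\ell$.*

**Proof** Let $T\ge2$ be an integer with $2T<\tau$, and put $L=\log(2+\kappa RT/\|z_1\|)$. Since $\kappa\ge\frac12$ and $\|z_1\|\le4R$, we have $\log T\le CL$. All sums over $t$ run over $T\le t<2T$. We bound the terms of (8) on this window.

*The gaps.* Lemma 5.9 gives $\|z_t\|\le CRL/T$ for $T\le t\le2T$. By (7) and (1),

$$\sum_t(\sigma_t^2+\sigma_t'^2)\le CRT\,E_{2T}\le CR^2L.$$

The upper bound on the gaps in (7) now gives

$$\sum_t(g_t+g_t')\le CR^2L/r.\tag{9}$$

*The steps relative to the residuals.* At $t=1$, inequality (4) implies $\max\{\sigma_1,\sigma_1'\}\ge\rho\|z_1\|/(12R)$. By (7) and (1), all residuals in the window have norm at least

$$\mu=c\rho^2\|z_1\|^2R^{-3}T^{-\ell}.$$

Let $S_t=\mu+R^{-1}\sum_{s=T}^{t-1}\eta_s\sigma_s^2$. Again by (7) and (1), $S_{t+1}\le C\|z_t'\|\le CR$. Therefore

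$$\sum_t\frac{\eta_t\sigma_t^2}{\|z_t'\|}\le CR\sum_t\frac{S_{t+1}-S_t}{S_{t+1}}\le CR\log\frac{S_{2T}}\mu\le CRL.$$

In the same way, $\sum_t\eta_t\sigma_t'^2/\|z_{t+1}\|\le CRL$.

*The turning.* By (7) and (1), we have $g_t\le\|z_t\|+\sigma_t^2/(2r)$ and $g_t'\le\|z_t'\|+\sigma_t'^2/(2r)$. Inserting this into (2) and using $1-a\le\log(1/a)$ gives

$$\frac{\theta_t^2}2\le\log\frac{\|z_t'\|}{(1-\eta_t)\|z_t\|}+\frac{\eta_t\sigma_t^2}{2r\|z_t'\|},\qquad0\le\log\frac{\|z_{t+1}\|}{(1-\eta_t)\|z_t'\|}+\frac{\eta_t\sigma_t'^2}{2r\|z_{t+1}\|}.$$

When we add these inequalities over the window, the logarithms telescope:

$$\frac12\sum_t\theta_t^2\le\log\frac{4R}\mu+2\log\frac{\pi_T}{\pi_{2T}}+\frac{CRL}r\le\frac{CRL}r.\tag{10}$$

By (7), $\theta_t\sigma_t'\le g_t'+R\theta_t^2/2$. So (8) implies $\rho\le g_t+2g_t'+R\theta_t^2$. Summing and using (9) and (10) gives

$$T\le C\kappa\big(\log(2+Y)+\log T\big),\qquad Y=\kappa R/\|z_1\|\ge\kappa/4.$$

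Since $\log T\le T/(2C\kappa)+\log(2C\kappa)$, we conclude that $T\le C\kappa\log(2+Y)$ with a larger $C$. ■

**Example 5.11 (Two discs, continued)** In Example 3.1, run `ALM` from $x_0=-y_0=(1,1-\rho/2)$. As $\rho\to0$, neither $z_0$ nor $z_0'$ becomes vertical. So for small $\rho$, the second coordinates of $x_1$ and $-y_1$ are at least a constant $c$.

The second coordinate is at least $-\rho/2$ on $P=-Q$. Hence the second coordinates of $x_t$ and $-y_t$ are at least $c\pi_t-\rho/2$. Feasibility requires one of them to be at most $\rho/2$, so

$$c\rho^{-1/\ell}\le\tau\le C\rho^{-1}\log(1/\rho).$$

For $\ell=1$, the two bounds agree up to the logarithm.

## 6 Sharpness of the step-size thresholds

Fix $q\ge2$ and harmonic step-sizes with $\ell>q/(q-1)$. This is exactly the condition under which we can choose $\gamma$ with

$$\frac1{q-1}<\gamma<\frac\ell q.$$

Let $\lambda_t=(t+1)^{-\gamma}$. Then $\lambda_t^{q-1}$ is summable and $(t+1)\lambda_t^{q-1}\le1$.

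As in the counterexamples of Bolte et al. (2022), we prescribe a trajectory and then fit an instance to it. They fit the objective, whereas we fit a set. The trajectory is built from points that alternate between the two sides of a curved wedge and approach its apex.

**Lemma 6.1** *There are points $b_t,\bar b_t\in\mathbb R^2$, unit vectors $m_t$ and numbers $s_t>0$ such that for all $j,t\ge0$:*

1. *$\bar b_t-b_t=s_tm_t$ and $\bar b_{t+1}=\bar b_t+\eta_t(b_t-\bar b_t)$;*
2. *$s_t\asymp\lambda_t$ and $\|b_t\|\asymp\lambda_t$;*
3. *$\langle m_t,b_j-b_t\rangle\ge c\,\lambda_{\min\{j,t\}}^{q-1}\|b_j-b_t\|$;*
4. *$\langle m_t,\bar b_0-b_t\rangle\ge c$ and $\langle m_t,(1,0)\rangle\ge c$.*

**Proof** See Appendix A.1. ■

**Theorem 6.2** *Let $q\ge2$, and let the step-sizes be harmonic with $\ell>q/(q-1)$. There are a translate $P$ of the unit ball of $\|\cdot\|_q$ in $\mathbb R^4$, a $q$-uniformly convex body $Q$ with $\operatorname{int}P\cap\operatorname{int}Q\ne\emptyset$, and points $x_0\in\operatorname{int}P$, $y_0\in\operatorname{int}Q$, such that all oracle answers are unique and `ALM` does not terminate. Moreover, no convex combination of the $u_t$ lies in $Q$, and no convex combination of the $v_t$ lies in $P$.*

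**Proof** Write points of $\mathbb R^4$ as $(b,H,k)$ with $b\in\mathbb R^2$, and call $H$ the height. Let

$$P=\{(b,H,k)\mid\|(b,H-1,k)\|_q\le1\},\qquad P'=\{(b,H,k)\mid\|(b,H+1-k,k)\|_q\le1\}.$$

We use the inequality of Clarkson (1936),

$$\Big\|\frac{x+y}2\Big\|^q+\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2,\tag{11}$$

which holds for $q\ge2$ both in $\|\cdot\|_q$ and in the Euclidean norm. It shows that $P$ and its affine image $P'$ are $q$-uniformly convex.

In the hyperplane $k=0$, the height is nonnegative on $P$ and nonpositive on $P'$. Near the origin, their boundaries in this hyperplane are the graphs of $\varphi$ and $-\varphi$, where $\varphi(b)=1-(1-\|b\|_q^q)^{1/q}$. For $\|b\|\le\frac12$, the function $\varphi$ is continuously differentiable, is positive for $b\ne0$, and satisfies

$$\varphi(b)\le C\|b\|^q,\qquad\|\nabla\varphi(b)\|\le C\|b\|^{q-1}.$$

Below, $\varepsilon>0$ is sufficiently small, and no constant depends on it. Fix a constant $\Lambda$ such that $\varphi(b)<\Lambda\varepsilon^q$ whenever $\|b\|\le\varepsilon(\|\bar b_0\|+1)$.

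*Step 1: the trajectory.* Let $\mathcal A$ be the set of sequences $(a_t)$ in $\mathbb R^2$ with $\|a_t-\varepsilon b_t\|\le\varepsilon\lambda_t$ for all $t$. It is convex and compact in the product topology. For $(a_t)\in\mathcal A$, define

$$H_0=2\Lambda\varepsilon^q,\qquad H_{t+1}=(1-\eta_t)H_t+\eta_t\big(\varphi(a_t)+\varphi(\varepsilon b_t)\big).$$

Since $\gamma q<\ell$, unrolling the recursion gives

$$0<H_t\le C\varepsilon^q(t+1)^{-\ell}\sum_{s=1}^{t+1}s^{\ell-1-\gamma q}\le C(\varepsilon\lambda_t)^q,$$

uniformly on $\mathcal A$. Consider the equations

$$a_t=\varepsilon b_t+\frac{(1-\eta_t)H_t\nabla\varphi(a_t)-H_{t+1}\nabla\varphi(a_{t+1})}{\eta_t},\qquad t\ge0.\tag{12}$$

The fraction has norm at most $C(t+1)(\varepsilon\lambda_t)^{2q-1}\le C(\varepsilon\lambda_t)^q$. So the right-hand side of (12) maps $\mathcal A$ into itself. Each of its components is a continuous function of finitely many $a_s$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. We fix such a solution of (12). The bound on the fraction also shows that $a_t\ne0$.

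Set

$$u_t=(a_t,\varphi(a_t),0),\qquad v_t=(\varepsilon b_t,-\varphi(\varepsilon b_t),0),\qquad z_t=H_t\,(-\nabla\varphi(a_t),1,0).$$

Let $y_0=(\varepsilon\bar b_0,-\Lambda\varepsilon^q,0)$ and $x_0=y_0+z_0$. By the choice of $\Lambda$, we have $x_0\in\operatorname{int}P$ and $y_0\in\operatorname{int}P'$. Define $x_t$ and $y_t$ by Lines 2 and 4 of Algorithm 1.

Equation (12) and the recursion for $H_t$ say that $z_{t+1}=(1-\eta_t)z_t+\eta_t(u_t-v_t)$. Hence $x_t-y_t=z_t$ for all $t$. As $-z_t$ is an outer normal of $P$ at $u_t$, the point $u_t$ is the unique answer in Line 1.

*Step 2: the set $Q$.* We have $(x_{t+1}-y_t)/\eta_t=v_t-y_t+z_{t+1}/\eta_t$. The planar part of $y_t$ is $\varepsilon\bar b_t$, and its height lies in $[-H_t,0]$. By Lemma 6.1,

$$\xi_t:=\frac{x_{t+1}-y_t}{\varepsilon s_t\eta_t}=\Big(-m_t+\mathcal O\big((\varepsilon\lambda_t)^{q-1}\big),\ \mathcal O(\varepsilon^{q-1}),\ 0\Big).$$

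Define

$$F_t(y)=\langle\xi_t,y-v_t\rangle+\|y-v_t\|^q,\qquad Q=\{y\in P'\mid F_t(y)\le0\text{ for all }t\}.$$

Let $i=\min\{j,t\}$. Both $|\varphi(\varepsilon b_j)-\varphi(\varepsilon b_t)|$ and $\|v_j-v_t\|^q$ are at most $C(\varepsilon\lambda_i)^{q-1}\varepsilon\|b_j-b_t\|$. Parts 3 and 4 of Lemma 6.1 therefore give

$$F_t(v_j)\le(-c+C\varepsilon^{q-1})\lambda_i^{q-1}\varepsilon\|b_j-b_t\|\le0,\qquad F_t(y_0)\le-c\varepsilon+C\varepsilon^q<0.$$

The functions $F_t$ are convex and have a common Lipschitz constant on $P'$. So $Q$ is compact and convex, contains every $v_j$, and contains $y_0$ in its interior.

For $y,y'\in Q$, inequality (11) gives $F_t(\frac{y+y'}2)\le-2^{-q}\|y-y'\|^q$ for all $t$. With the Lipschitz bound and the uniform convexity of $P'$, this shows that $Q$ is $q$-uniformly convex.

The constraint $F_t\le0$ makes $v_t$ the unique maximizer of $\langle\xi_t,\cdot\rangle$ on $Q$. Thus $v_t$ is the unique answer in Line 3, and our sequences are the run of `ALM` on $P$ and $Q$.

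*Step 3: overlap.* Since $v_j\to0$, we have $F_t(0)\le0$. Let $o=(1,0,1,2)$ and $0<\zeta\le\varepsilon$. By part 4 of Lemma 6.1,

$$F_t(\zeta o)\le F_t(0)+\zeta(-c+C\varepsilon^{q-1})\le-c\zeta/2\qquad\text{for all }t.$$

At $\zeta o$, the $q$-th powers of the norms defining $P$ and $P'$ both equal $1-q\zeta+\mathcal O(\zeta^2)$. Hence $\zeta o\in\operatorname{int}P\cap\operatorname{int}Q$ for small $\zeta$.

*Step 4: infeasibility.* The whole run lies in the hyperplane $k=0$. The points $x_0$ and $u_t$ have positive height, so their convex combinations miss $P'\supseteq Q$. The points $y_0$ and $v_t$ have negative height, so their convex combinations miss $P$. ■

The instance satisfies both (a) and (b) of Assumption 5.2, so the second claim of Theorem 5.5 is sharp in both settings. Every $\ell>1$ exceeds $q/(q-1)$ for some $q\ge2$, so the first claim is sharp as well.

## 7 Discussion

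For overlapping sets, the rate at which $\|x_t-y_t\|$ decreases does not tell whether `ALM` solves the feasibility problem. On two overlapping balls, every open-loop rule of Kim (2023) yields an exact solution, while alternating projections may never do so. On general overlapping strongly convex sets, $2/(t+2)$ is the only one of these rules that always terminates. Remark 5.7 shows that the failure of the others is caused by alternation itself.

Several questions remain open.

- The run in Theorem 6.2 is specially constructed. We do not know whether `ALM` with $\ell>2$ terminates from almost every start on overlapping strongly convex sets.
- We do not know whether such a counterexample exists in dimension two or three.
- For $\ell>1$, there is a gap between the bounds in Example 5.11. These bounds concern `ALM` only, and we make no claim of optimality among all `LMO` methods.
- Our theorems do not cover line-search.

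## Appendix A. Missing proofs

### A.1 Proof of Lemma 6.1

Since $\gamma<\ell/2$, there is $\beta\in(0,\pi/4)$ with $\ell\sin^2\beta=\gamma$. Let

$$\beta_t=\beta-c_0\sum_{j\ge t}\lambda_j^{q-1},\qquad\bar\beta_t=\frac{\beta_t+\beta_{t+2}}2,\qquad\phi_t=\frac{\beta_{t+2}-\beta_t}2,$$

where $c_0>0$ is so small that $\beta_0>0$. Then $\beta_t$ increases to $\beta$, and $\phi_t\asymp\lambda_t^{q-1}$. Define the unit vectors

$$m_t=(\sin\beta_t,\,-(-1)^t\cos\beta_t),\qquad f_t=(\cos\bar\beta_t,\,(-1)^t\sin\bar\beta_t).$$

Let $s_0=s_1=1$ and

$$s_{t+2}=(1-\eta_t)s_t+\eta_{t+1}\frac{\cos(\beta_{t+1}+\bar\beta_t)}{\cos\phi_t}\,s_{t+1}.\tag{13}$$

*Parts 1 and 2.* By (13), $s_{t+2}/\lambda_{t+2}$ is a nonnegative combination of $s_t/\lambda_t$ and $s_{t+1}/\lambda_{t+1}$. The sum of the two coefficients is positive, and as $t\to\infty$ it equals

$$1+\frac{2\gamma-\ell+\ell\cos2\beta}t+\mathcal O(t^{-2}+\lambda_t^{q-1})=1+\mathcal O(t^{-2}+\lambda_t^{q-1}).$$

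The error terms are summable, so $s_t\asymp\lambda_t$. Put

$$\bar b_t=\sum_{j\ge t}\eta_js_jm_j,\qquad b_t=\bar b_t-s_tm_t.$$

Then part 1 holds, $b_t\to0$, and

$$b_t-b_{t+2}=s_{t+2}m_{t+2}+\eta_{t+1}s_{t+1}m_{t+1}-(1-\eta_t)s_tm_t.$$

Equation (13) says that the component of this vector orthogonal to $f_t$ vanishes. Thus $b_t-b_{t+2}=L_tf_t$ with

$$L_t=\big(s_{t+2}+(1-\eta_t)s_t\big)\sin\phi_t+\eta_{t+1}s_{t+1}\sin(\beta_{t+1}+\bar\beta_t)\asymp\frac{\lambda_t}{t+1}.$$

So $b_t=\sum_{k\ge0}L_{t+2k}f_{t+2k}$. The first coordinate of each $f_i$ is at least $\cos\beta$, and hence $\|b_t\|\asymp\lambda_t$.

*Part 3.* If $i$ and $t$ have the same parity, then $\langle m_t,f_i\rangle=\sin(\beta_t-\bar\beta_i)$. Otherwise $\langle m_t,f_i\rangle=\sin(\beta_t+\bar\beta_i)\ge\sin2\beta_0$. For $j\ne t$, we distinguish three cases.

1. *Same parity and $j>t$.* Then $b_j-b_t$ is a sum of vectors $-L_if_i$ with $i\ge t$, and $\langle m_t,-f_i\rangle\ge\sin\phi_t$. This gives the claim.

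2. *Same parity and $j<t$.* Then $b_j-b_t=\sum_iL_if_i$ over $i=j,j+2,\dots,t-2$, and $\langle m_t,f_i\rangle\ge\sin\phi_i>0$. For $i\le2j$ we have $\sin\phi_i\ge c\lambda_j^{q-1}$. Either all indices satisfy $i\le2j$, or the $L_i$ with $i\le2j$ sum to at least $c\lambda_j$. In both situations these $L_i$ sum to at least $c\|b_j-b_t\|$, which gives the claim.

3. *Opposite parity.* The series for $b_j$ and $b_t$ give
$$\langle m_t,b_j-b_t\rangle\ge\|b_j\|\sin2\beta_0+\|b_t\|\sin\phi_t.$$
For $j>t$, this is at least $c\lambda_t^{q-1}(\|b_j\|+\|b_t\|)$. For $j<t$, the first term alone is at least $c\|b_j-b_t\|$ by part 2.

*Part 4.* We have $\langle m_t,(1,0)\rangle=\sin\beta_t\ge\sin\beta_0$. By part 3, $\langle m_t,\bar b_0-b_t\rangle\ge\langle m_t,\bar b_0-b_i\rangle$ for every $i$.

For even $t$, take $i=0$. Then $\bar b_0-b_0=m_0$, and $\langle m_t,m_0\rangle=\cos(\beta_t-\beta_0)\ge\cos\beta$.

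For odd $t$, take $i=1$. Then $\bar b_0-b_1=m_1+\eta_0m_0$. Using $\beta_0\le\beta_1\le\beta_t$ and $\eta_0\le1$, we obtain

$$\langle m_t,m_1+\eta_0m_0\rangle=\cos(\beta_t-\beta_1)-\eta_0\cos(\beta_t+\beta_0)\ge2\sin\beta_t\sin\beta_0\ge2\sin^2\beta_0.\qquad■$$
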